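# SOLVING MATRIX GAMES IN SUBLINEAR TIME BY THE ARITHMETIC–GEOMETRIC MEAN INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Grigoriadis and Khachiyan proved that $\varepsilon$-optimal strategies of an $(m,n)$-matrix game with payoffs in $[-1,1]$ can be found, for $0<\varepsilon\le 1$, in $O(\varepsilon^{-2}\log^2(m+n))$ expected time on a unit-cost EREW PRAM with $(m+n)/\log(m+n)$ processors. For fixed $\varepsilon$ and comparable $m$ and $n$, the work is sublinear in the size of the matrix. We give a short proof of this theorem by changing the algorithm. Weights on the rows and columns are *divided* by affine functions of the sampled payoffs until the product of the two total weights is at most one. One application of the arithmetic–geometric mean inequality shows that the output is always correct, and a second bounds the running time. The proof needs no reduction to symmetric games, no estimate of an exponential or a logarithm, no optional stopping theorem, and no restarts.

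**Key words.** arithmetic–geometric mean inequality, matrix games, multiplicative weights, parallel algorithms, randomized algorithms

**1. Introduction.** Consider a game with an $m\times n$ payoff matrix $A=[a_{ij}]$, where $|a_{ij}|\le 1$. A *strategy* is a probability vector: $x\in\mathbb{R}^n$ for the minimizing player and $y\in\mathbb{R}^m$ for the maximizing player. The *value* of the game is

$$v^*=\min_x\max_i\,(Ax)_i=\max_y\min_j\,(A^Ty)_j. \tag{1.1}$$

Writing $e$ for a vector of ones, we call $x,y$ *$\varepsilon$-optimal* when $Ax\le(v^*+\varepsilon)e$ and $A^Ty\ge(v^*-\varepsilon)e$. Every pair of strategies satisfies $\min_j(A^Ty)_j\le v^*\le\max_i(Ax)_i$, so it suffices to find a pair with

$$(Ax)_i-(A^Ty)_j\le\varepsilon\qquad\text{for all } i,j. \tag{1.2}$$

Grigoriadis and Khachiyan [6, Theorem 3] showed how to compute $\varepsilon$-optimal strategies in $O(\varepsilon^{-2}\log^2(m+n))$ expected time with $(m+n)/\log(m+n)$ processors. They reduce the game to a symmetric one and sample pure strategies with probabilities exponential in their accumulated payoffs. A potential function shows that a run of prescribed length succeeds with probability at least $1/2$, and unsuccessful runs are repeated.

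Later proofs avoid the reduction. They keep one weight vector for each player and use the product of the two total weights as the potential. Koufogiannakis and Young [7, Lemma 1] do this for nonnegative matrices and relative error, using linear bounds on $(1\pm\varepsilon)^a$, optional stopping, and estimates of $\ln(1\pm\varepsilon)$. Elbassioni, Makino, Mehlhorn and Ramezani [4] use the product potential for games on convex sets. Another route combines a regret bound with martingale concentration; see Dziwoki and Horčík [3, Theorem 3].

The simplest direct proof known to us is that of van Apeldoorn and Gilyén [1, Lemma 1]. It applies $\exp z\le 1+z+3z^2/4$ inside a fourfold sum and cancels the linear terms to bound the growth of the potential. It then uses Markov's inequality, takes logarithms, and chooses the number of iterations so that two error terms add up to at most $\varepsilon$. The resulting pair is correct with high probability. For an output that is always correct, one adds a test of (1.2) on the accumulated payoffs.

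Our proof replaces the exponential update by a division. The reciprocal of a weight is then a product of affine functions of payoffs, and the arithmetic–geometric mean (AM–GM) inequality bounds this product directly in terms of the average payoff. The second-order effect, which the earlier proofs estimate, is given exactly by

$$\frac12\left(\frac1{c-z}+\frac1{c+z}\right)=\frac{c}{c^2-z^2}. \tag{1.3}$$

With $c$ slightly larger than one, the potential shrinks in expectation, and it certifies (1.2) as soon as it reaches one. Thus the passage to exponentials and back disappears, along with the prescribed number of iterations, the vectors of accumulated payoffs, and the separate test of optimality.

The sampling scheme is that of [6], and the product potential is that of [7, 4, 1]. Update factors that are affine in the payoff are familiar from the multiplicative weights method [2]. Stopping when a total weight crosses one appears in Garg and Könemann [5], and the use of a small potential as a certificate underlies the pessimistic estimators of Young [8]. Our contribution is the choice of divisors that reduces both halves of the analysis to AM–GM. The complexity bound itself is unchanged.

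Section 2 contains the algorithm and its analysis. Section 3 gives the parallel implementation, which completes the proof of the theorem.

**2. Randomized algorithm for general games.** As in [6], we take $\varepsilon\in(0,1]$. Put

$$\delta=\varepsilon/4,\qquad c=1+2\delta^2.$$

The algorithm keeps row weights $u\in\mathbb{R}^m$, column weights $w\in\mathbb{R}^n$, and counters $X\in\mathbb{R}^n$, $Y\in\mathbb{R}^m$. The weights stay positive because $c\pm\delta a_{ij}>0$.

ALGORITHM $\mathcal{R}$:

[1] *Start:* $u\leftarrow e$, $w\leftarrow e$, $X\leftarrow0$, $Y\leftarrow0$.

[2] For $t=1,2,\ldots$, perform lines 3–7:

[3] *Sampling:* draw a row $k$ from the distribution $p=u/e^Tu$ and a column $\ell$ from the distribution $q=w/e^Tw$.

[4] *Counting:* $X_\ell\leftarrow X_\ell+1$, $Y_k\leftarrow Y_k+1$.

[5] *Row weights:* $u_i\leftarrow u_i/(c-\delta a_{i\ell})$ for all $i$.

[6] *Column weights:* $w_j\leftarrow w_j/(c+\delta a_{kj})$ for all $j$.

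[7] *Test:* if $(e^Tu)(e^Tw)\le1$, return $x=X/t$ and $y=Y/t$. □

Let $\tau$ denote the number of iterations performed.

THEOREM 1. *Let $A\in[-1,1]^{m\times n}$ and $0<\varepsilon\le1$.*

*i) Every pair returned by Algorithm $\mathcal{R}$ satisfies (1.2), and is therefore $\varepsilon$-optimal.*

*ii) For every integer $t\ge0$, $\ \Pr[\tau>t]\le\sqrt{mn}\,(1+\delta^2)^{-t}$.*

*Proof.* (i) Suppose that the algorithm stops after drawing $(k_1,\ell_1),\ldots,(k_t,\ell_t)$. By line 4, $x$ and $y$ are strategies. For any $i,j$, line 7 gives $u_iw_j\le1$, that is,

$$\prod_{s=1}^t(c-\delta a_{i\ell_s})(c+\delta a_{k_sj})\ge1.$$

By AM–GM, the average of these $2t$ positive factors is also at least one:

$$c-\frac\delta2\Big((Ax)_i-(A^Ty)_j\Big)\ge1.$$

Since $2(c-1)/\delta=\varepsilon$, this is (1.2).

(ii) Imagine that lines 3–6 are repeated forever, and let $\Phi(t)$ be the value of $\sqrt{(e^Tu)(e^Tw)}$ after $t$ iterations. Condition on these iterations, which determine the next distributions $p$ and $q$. The next iteration multiplies $e^Tu$ and $e^Tw$ by

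$$\sum_i\frac{p_i}{c-\delta a_{i\ell}}\qquad\text{and}\qquad\sum_j\frac{q_j}{c+\delta a_{kj}},$$

respectively. It multiplies $\Phi$ by the geometric mean of these two numbers, which is at most their arithmetic mean. Since $\ell$ has distribution $q$ and $k$ has distribution $p$, the conditional expectation of $\Phi(t+1)/\Phi(t)$ is at most

$$\sum_{i,j}\frac{p_iq_j}{2}\left(\frac1{c-\delta a_{ij}}+\frac1{c+\delta a_{ij}}\right)
=\sum_{i,j}p_iq_j\,\frac{c}{c^2-\delta^2a_{ij}^2}
\le\frac1{c-\delta^2}=\frac1{1+\delta^2}.$$

Here we used (1.3) and $a_{ij}^2\le1\le c$. As $\Phi(0)=\sqrt{mn}$, it follows that $E[\Phi(t)]\le\sqrt{mn}\,(1+\delta^2)^{-t}$. If $\tau>t$ then $\Phi(t)\ge1$, so Markov's inequality proves (ii). □

COROLLARY 1. *Under the same assumptions, $E[\tau]=O(\varepsilon^{-2}\log(m+n))$.*

*Proof.* Let $h=\lceil\delta^{-2}\rceil$ and $L=\lceil\log_2\sqrt{mn}\,\rceil$. Since $(1+\delta^2)^h\ge1+h\delta^2\ge2$, part (ii) gives

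$$\Pr[\tau>h(L+r)]\le2^{-r},\qquad r=0,1,\ldots. \tag{2.1}$$

Hence $E[\tau]=\sum_{t\ge0}\Pr[\tau>t]\le hL+h\sum_{r\ge0}2^{-r}=h(L+2)$. □

**3. The parallel implementation.** We use the unit-cost model of [6], in which an arithmetic operation, a comparison, or the generation of a uniform random number takes one step. We also use the method of [6] for sampling by prefix sums. The square root in $\Phi$ occurs only in the analysis.

Let $N=m+n$. Give each of the $N/\log N$ processors a block of $O(\log N)$ consecutive row indices and a similar block of column indices. To compute the prefix sums $S_i=u_1+\cdots+u_i$, with $S_0=0$, each processor first adds up its own block. An upward and a downward pass through a balanced binary tree give each processor the sum of the preceding blocks, after which it computes its own $S_i$. This takes $O(\log N)$ time with exclusive reads and writes. The same tree broadcasts a number to all processors in $O(\log N)$ time.

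For line 3, one processor draws $\xi$ uniformly from $(0,1]$ and broadcasts $\xi S_m$. Exactly one index $k$ satisfies $S_{k-1}<\xi S_m\le S_k$, and it has distribution $p$. Its owner finds it by scanning its block and broadcasts it. The column $\ell$ is drawn in the same way.

In lines 4–6, each processor changes only its own components. Lines 5 and 6 are executed one after the other, and within either line no element of $A$ is read twice. Line 7 needs two sums and a broadcast of the outcome. Thus each iteration takes $O(\log N)$ time, as do the initialization and the final division by $t$. Together with Theorem 1(i) and Corollary 1, this proves the theorem of Grigoriadis and Khachiyan.

THEOREM 2. *Let $A\in[-1,1]^{m\times n}$ and $0<\varepsilon\le1$. On a unit-cost* EREW PRAM *with $(m+n)/\log(m+n)$ processors, Algorithm $\mathcal{R}$ halts in $O(\varepsilon^{-2}\log^2(m+n))$ expected time, and its output is always a pair of $\varepsilon$-optimal strategies for $A$.*

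We close by recovering the side remark of [6] that $O(\log N)$ bits of precision suffice for fixed $\varepsilon$, which we may take to be rational. Round each payoff, when it is read, to the nearest multiple of $1/\lceil2/\varepsilon\rceil$, and run the algorithm with accuracy $\varepsilon/2$. Each payoff stays in $[-1,1]$ and moves by at most $\varepsilon/4$, so the output satisfies (1.2) for the original matrix.

The reciprocals of the divisors now belong to a fixed finite set of rationals. If $D$ is a common denominator, then after $t$ iterations $D^tu$ and $D^tw$ are integer vectors whose sums have $O(t+\log N)$ bits. Line 7 can therefore be evaluated exactly. So can line 3, using uniform random integers obtained from random bits by rejection, with at most two trials per integer on average. To bound the word length in every run, start afresh after $h(L+1)=O(\log N)$ iterations, where $h$ corresponds to the accuracy $\varepsilon/2$. By (2.1), the expected number of attempts is at most two.
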